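# Degrees of Acyclicity and Prediction-Hardness of Conjunctive Queries over Fixed Databases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hirata showed, under cryptographic assumptions, that α-acyclic conjunctive queries are hard to predict over a certain fixed database. He asked how learnability depends on the *degree* of acyclicity. We study this question for the chain consisting of the Berge-, γ-, β- and α-acyclic queries, followed by the queries of generalized hypertree width 2, 3, and so on. The database is finite and fixed, and the arity of the target is unbounded.

We determine all the points at which learnability can stop along this chain. Under a standard cryptographic assumption, it can stop anywhere: for any two consecutive classes, some database makes the smaller one polynomial-time predictable and the larger one unpredictable even with membership queries. For statistical queries, the chain collapses unconditionally. Over every database, the queries of width 2 are predictable from statistical queries if and only if all conjunctive queries are, although the four degrees of acyclicity remain distinct. The collapse rests on a structural theorem: whether a database has a near-unanimity polymorphism of a given arity is determined by its cactus-shaped queries. We also give a decidable statistical-query dichotomy for each of the four degrees. Finally, under the cryptographic assumption, it is undecidable whether planar queries are predictable over a given database.

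*Key words:* acyclic conjunctive query, hypertree width, inductive logic programming, near-unanimity polymorphism, prediction, statistical query

## 1 Introduction

A long-standing aim of inductive logic programming is to find restrictions on the shape of a clause that make it learnable relative to a background database. Determinate clauses of bounded depth [13] and local clauses [10] are the classical examples.

Database theory has its own scale of restrictions. It begins with Fagin's four degrees of acyclicity [14] and continues with hypertree width [16]:

$$\mathsf{Berge}\subseteq\mathsf{Gamma}\subseteq\mathsf{Beta}\subseteq\mathsf{Alpha}=\mathsf{GHW}_1\subseteq\mathsf{GHW}_2\subseteq\mathsf{GHW}_3\subseteq\cdots. \tag{1}$$

Every class in (1) can be evaluated in polynomial time. Hirata [18] showed that this does not suffice for learning: over a fixed database with ternary predicates, predicting $\mathsf{Alpha}$ is cryptographically hard. He left open the role of the other degrees and the effect of membership queries.

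Ten Cate *et al.* [25] later proved that proper learning is hard for all four degrees when the database may vary. For a fixed database and *unrestricted* queries, the work of Dalmau and Jeavons [12], Idziak *et al.* [19] and Chen and Valeriote [9] gives a dichotomy under cryptographic assumptions. Neither line of work says how much a restriction on shape can gain over a fixed database.

In this paper, we define the *threshold* of a database as the number of classes in (1) that are predictable over it. Its *SQ-threshold* is defined in the same way for statistical queries [20], the standard framework for learning algorithms that tolerate noise.

For ordinary prediction, we show under a cryptographic assumption that **every value $0,1,2,\ldots,\infty$ is a threshold** (Theorem 12). The hardness results hold even with membership queries. In particular, Berge-acyclic queries are cryptographically hard over a fixed database of arity two, for which arity [18] gave only DNF-hardness. Under the same assumption, predictability of planar queries is an undecidable property of the database (Theorem 14).

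For statistical queries, we show without any assumption that **the SQ-thresholds are exactly $0,1,2,3,4,\infty$** (Corollary 20). Thus α-acyclicity is the last restriction in (1) that ever helps such a learner. More generally, any class containing the cactus-shaped queries is SQ-predictable over exactly the same databases as the class of all queries, namely those with a near-unanimity polymorphism (Theorem 19). For each of the four acyclic classes, we give a decidable criterion (Theorem 17). Together these results classify SQ-predictability for every class in (1) and every finite database. A statistical-query classification for a different family, propositional formulas over a fixed basis, appears in [24].

The main step is Theorem 18, which transfers a Helly-type property from tree-shaped queries, with additional unary predicates defined by cacti, to all queries. The closest results are the consistency theorems of Barto and Kozik [5] and Kozik [21]. From them we take the idea of shrinking domains along a terminal class of subsets. Those theorems assume that the database has suitable polymorphisms. Here no polymorphism is available in advance, and its existence is the conclusion.

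## 2 Preliminaries

A *database* $B$ is a finite set of ground atoms. We write $D$ for its set of constants and $j$ for the largest arity of its predicates. A *body* is a conjunction of constant-free atoms over these predicates. A *solution* of a body is an assignment of constants that sends every atom into $B$. The set *defined at* a variable is the set of its values in solutions.

A *conjunctive query* is a clause $q(x_1,\ldots,x_n)\leftarrow\Phi$, where $\Phi$ is a body and $n\ge1$. The head variables need not be distinct or occur in $\Phi$. The *answer* of the query is the set of tuples in $D^n$ that extend to solutions. This is the simple instance of [18], restricted to the constants of $B$. The *size* of the query is $n$ plus the number of atoms.

The *hypergraph* of a body has the variable sets of the atoms as its hyperedges. Its *incidence graph* joins each hyperedge to the variables in it.

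**Definition 1 (Fagin [14]; *cf.* Gottlob *et al.* [16])** A body, or a query with that body, belongs to

1. $\mathsf{GHW}_w$ if its hypergraph has a tree decomposition in which each bag is covered by at most $w$ hyperedges;
2. $\mathsf{Alpha}$ if it belongs to $\mathsf{GHW}_1$, or equivalently has a join tree;
3. $\mathsf{Beta}$ if every subset of its atoms belongs to $\mathsf{Alpha}$;
4. $\mathsf{Gamma}$ if, for all incomparable intersecting hyperedges $E,F$, deleting the variables in $E\cap F$ disconnects $E\setminus F$ from $F\setminus E$;
5. $\mathsf{Berge}$ if its incidence graph is a forest.

We write $L_1,L_2,\ldots$ for the classes in (1), so that $L_1=\mathsf{Berge}$ and $L_{3+w}=\mathsf{GHW}_w$. The class of all queries is $\mathsf{CQ}$.

To *glue* two bodies is to take variable-disjoint copies and identify at most one variable of the first with a variable of the second. Every $L_t$ is closed under gluing. Indeed, two tree decompositions can be joined by an edge, and a violation of condition 4 or 5 lies on one side of the shared variable.

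**Definition 2** $\mathsf{Cactus}$ is the closure under gluing of the bodies whose incidence graph has at most one cycle. $\mathsf{Planar}$ consists of the bodies whose incidence graph is planar.

The class $\mathsf{Planar}$ is closed under gluing and contains $\mathsf{Cactus}$. Also $\mathsf{Cactus}\subseteq\mathsf{GHW}_2$. To see this for a body with one cycle, delete a variable $x$ on the cycle, take a join tree of the rest, and add a fixed hyperedge containing $x$ to every bag.

A *pin* is a condition $x=c$ with $c\in D$. A *pinned body* is a body with a finite list of pins.

**Definition 3** Let $k\ge2$. A class $L$ is *$k$-decomposable over $B$* if a pinned body in $L$ is satisfiable whenever the body is satisfiable together with any $k$ or fewer of its pins. It is *decomposable* if it is $k$-decomposable for some $k$.

A *polymorphism* of $B$ is an operation on $D$ that preserves every relation of $B$ when applied coordinatewise. It is a *near-unanimity* polymorphism if it has at least three arguments and returns $c$ whenever all but at most one of them equal $c$.

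**Theorem 4 (Baker & Pixley [3])** *$\mathsf{CQ}$ is $k$-decomposable over $B$ iff $B$ has a near-unanimity polymorphism of arity $k+1$.*

The existence of a near-unanimity polymorphism is decidable, by results of Barto [4] and Zhuk [27].

## 3 Models of Learnability

Let $L[B]$ denote the answers over $B$ of the queries in $L$. As in [10,18], a learning algorithm may depend on $B$.

**Definition 5** $L[B]$ is *predictable* if some algorithm does the following for every target and every distribution on $D^n$. Given labeled random examples, a bound on the target size, and $\varepsilon,\delta>0$, it outputs with probability at least $1-\delta$ a polynomial-time evaluable hypothesis of error at most $\varepsilon$. Its running time is polynomial in the size bound, $1/\varepsilon$ and $1/\delta$. With *membership queries*, it may also ask for the labels of tuples of its choice.

**Definition 6 (Kearns [20])** A *statistical query* consists of an efficiently computable function $\chi:D^n\times\{0,1\}\to[0,1]$ and a tolerance $\tau$. The reply is any number within $\tau$ of the expectation of $\chi$ on a labeled example. $L[B]$ is *SQ-predictable* if it is predictable with the examples replaced by statistical queries of inverse polynomial tolerance.

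An SQ-predictable class is predictable, even with random classification noise [20].

By *the cryptographic assumption* we mean that at least one of the following is intractable: testing quadratic residuosity, inverting RSA, and factoring Blum integers.

**Theorem 7 (Angluin & Kharitonov [2])** *Under the cryptographic assumption, Boolean formulas are not predictable with membership queries.*

The next two lemmas use standard arguments, from [20] and from [6,23] respectively.

**Lemma 8** *Fix $k$. If every answer in $L[B]$ is a conjunction of conditions on at most $k$ positions each, then $L[B]$ is SQ-predictable. In particular, this holds if $L$ is decomposable over $B$.*

**PROOF.** A *pattern* is a conjunction of at most $k$ conditions $t_i=c$ on a tuple $t$. There are $M\le(n|D|+1)^k$ patterns. For each, estimate with tolerance $\tau=\varepsilon/(2M)$ the probability that an example is positive and matches it. Reject exactly the tuples that match a pattern whose estimate is at most $\tau$.

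Every negative tuple matches a pattern that no positive tuple matches, so it is rejected. The rejected positive tuples have probability at most $2\tau M=\varepsilon$. □

For a prime $p$ and a set $S\subseteq\{1,\ldots,N\}$ of size $\lfloor\log_2N\rfloor$, let $f_S:\mathbb F_p^N\to\{0,1\}$ be the indicator of $\sum_{i\in S}x_i=0$. We say that $L[B]$ *expresses sums modulo $p$* if, for each $N$, there is one polynomial-time instance mapping $\mathbb F_p^N\to D^n$ under which every $f_S$ is represented by a query in $L$ of size $N^{O(1)}$.

**Lemma 9** *If $L[B]$ expresses sums modulo a prime $p$, then it is not SQ-predictable.*

**PROOF.** Use the uniform distribution on $\mathbb F_p^N$. The functions $g_S=f_S-1/p$ are pairwise orthogonal and have norm at most 1. Hence $\sum_S\langle\varphi,g_S\rangle^2\le1$ whenever $|\varphi|\le1$.

Fix the learner's coins, and answer each query as if the label were an independent bit of mean $1/p$. This reply differs from the true expectation by $\langle\chi(\cdot,1)-\chi(\cdot,0),g_S\rangle$. It is therefore valid for all but $\tau^{-2}$ of the sets $S$.

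A hypothesis $h$ with error at most $1/(4p)$ on $f_S$ satisfies

$$\langle h,g_S\rangle\ge\frac{p-1}{p^2}-\frac1{4p}\ge\frac1{4p},$$

which holds for at most $16p^2$ sets. So, against the oracle that gives the above reply whenever it is valid, $q$ queries succeed on at most $q\tau^{-2}+16p^2$ targets. Averaging over the coins gives $q\tau^{-2}\ge N^{\Omega(\log N)}$. □

## 4 Prediction-Hardness at Every Degree of Acyclicity

In this section, we build databases in which a Boolean gate can be enforced only by an inconsistent system of linear equations. A class of queries is then easy if its shapes are too simple to carry an inconsistency, and hard otherwise.

A *system* $\Sigma$ consists of finitely many *sorts* and finitely many equations over $\mathbb F_2$. An equation $u$ has a nonempty *scope* of distinct sorts and reads $\sum_e a_{ue}f_e=b_u$, where $e$ ranges over the scope. Coefficients may be zero.

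For $s\in\{0,1\}^3$, let $g(s)=0$ if $s_3=\mathrm{NAND}(s_1,s_2)$, and let $g(s)=1$ otherwise. The constants of the database $B_\Sigma$ are the Boolean values $0,1$ and the triples $(e,s,f)$, where $e$ is a sort and $f\in\mathbb F_2$. Its atoms are:

- $r_u\bigl((e,s,f_e)_{e\in\mathrm{scope}(u)}\bigr)$, with a common $s$, whenever $\sum_e a_{ue}f_e=b_u\,g(s)$;
- $bit_{e,i}((e,s,f),s_i)$ for $i=1,2,3$;
- $eq(0,0)$ and $eq(1,1)$.

A body is *well-sorted* if each variable is used with only one sort, counting the Boolean values as a further sort. Other bodies have no solution. A well-sorted body is *consistent* if the original equations, with right-hand sides $b_u$ and one for each $r_u$-atom, have a common solution over $\mathbb F_2$.

**Lemma 10** *If every well-sorted body in $L$ is consistent, then $L[B_\Sigma]$ is predictable. If, in addition, every equation has at most two nonzero coefficients, then $L[B_\Sigma]$ is SQ-predictable.*

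**PROOF.** Consider a well-sorted body. Its $r_u$-atoms divide the non-Boolean variables into connected components. An assignment that respects the sorts is a solution iff the following hold.

1. The $s$-parts are constant on each component, and the $bit$- and $eq$-atoms are satisfied.
2. On each component, the $f$-parts solve the equations with right-hand sides $b_u\,g(s)$.

Condition 1 is a system of equalities between bits, and so is its projection to the head variables.

Given any solution of condition 1, consistency lets us satisfy condition 2 on every component without head variables. On any other component, Gaussian elimination leaves equations

$$\sum_{x\in X}f(x)=c\cdot g(s),$$

where $X$ is a set of head variables and $c\in\mathbb F_2$. By consistency, the equations with $X=\emptyset$ are trivial. In the others, $s$ can be read from any member of $X$.

The answer is therefore described by these equations, equalities between bits, sort conditions, and equalities between repeated head positions. All of these are homogeneous linear equations over $\mathbb F_2$ in the $n|D|$ indicators $[t_i=c]$.

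Apply the closure algorithm [17]: accept a tuple iff its indicator vector is in the span of those of the positive examples seen so far. This rule never accepts a negative tuple, also when the answer is empty. Each mistake increases the dimension of the span, so there are at most $n|D|$ mistakes. Predictability follows by [1].

Elimination preserves the property of having at most two nonzero coefficients. In that case $|X|\le2$, and Lemma 8 applies. □

**Lemma 11** *Suppose that $L$ is closed under gluing, contains all single atoms, and contains a connected, well-sorted, inconsistent body of $r_u$-atoms. Then $L[B_\Sigma]$ is not SQ-predictable. Under the cryptographic assumption, it is not predictable even with membership queries.*

**PROOF.** In a solution of the inconsistent body, all variables have the same $s$-part, and the possible values are exactly those with $g(s)=0$. Gluing three $bit$-atoms to one variable therefore gives a NAND gate.

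Let $F$ be a Boolean formula on $z_1,\ldots,z_N$. After balancing, we may assume at polynomial cost that $F$ uses only NAND gates. Let $m$ be a bound on its number of leaves, and let $\lambda\ge2$.

The head of the query has a *group* of $m\lambda$ distinct variables for each $z_i$, followed by one output variable. Partition each group uniformly at random into $m$ blocks of size $\lambda$, and join each block by a star of $eq$-atoms. Glue NAND gates in the shape of $F$. Each leaf labeled $z_i$ uses a variable from its own block of group $i$, and the top gate uses the output variable. The resulting query is in $L$.

The instance mapping repeats $z_i$ throughout group $i$ and puts 1 in the last position. The image of $z$ is in the answer iff $F(z)=1$. Thus $L[B_\Sigma]$ expresses sums modulo 2, and Lemma 9 gives the first assertion.

It remains to simulate membership queries. If the queried tuple is Boolean and constant on each group, one membership query to $F$ determines its label. Otherwise we answer "no".

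This reply is wrong only if some group is Boolean, nonconstant, and constant on each of its blocks. For a fixed tuple, choose a nonconstant group and a position carrying a value that fills at most half of it. The whole block of that position carries this value with probability at most $2^{1-\lambda}$.

The simulated run does not depend on the partition. Hence a learner making $q$ queries receives a wrong reply with probability at most $q2^{1-\lambda}$. Since $q$ is polynomial in $\lambda$ and the other parameters, a polynomially large $\lambda$ makes this less than $\delta$. A predictor for $L[B_\Sigma]$ would then contradict Theorem 7. □

The last case of the next proof uses Tseitin's parity equations [26]. Moving the violated equation out of sight is an idea familiar from [7] and from the cover games of [8].

**Theorem 12** *For every integer $t\ge0$ there is a database $B_t$ with the following properties.*

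1. *$L_t[B_t]$ is predictable if $t\ge1$, and SQ-predictable if $1\le t\le4$.*
2. *$L_{t+1}[B_t]$ is not SQ-predictable.*
3. *Under the cryptographic assumption, $L_{t+1}[B_t]$ is not predictable, even with membership queries.*

*The predicates of $B_0$ have arity at most two.*

**PROOF.** For each $t$ we give an inconsistent system $\Sigma$ and put $B_t=B_\Sigma$. The body with one variable per sort and one atom per equation will be connected and lie in $L_{t+1}$. By Lemmas 10 and 11, it then suffices to show, for $t\ge1$, that the well-sorted bodies in $L_t$ are consistent.

*Case $t=0$.* Take the equation $0\cdot x=1$ with scope $\{x\}$.

*Case $t=1$.* Take $x+y=0$ with scope $\{x,y\}$, and $x+y=1$ with scope $\{x,y,z\}$. The scopes are comparable, so they form a γ-acyclic hypergraph.

In a well-sorted Berge-acyclic body, we can order the distinct $r_u$-atoms so that each shares at most one variable with its predecessors. Their equations can then be satisfied in turn.

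*Case $t=2$.* Take $x+y=0$ and $y+z=0$ with binary scopes, and $x+z=1$ with scope $\{x,y,z\}$. These scopes form a β-acyclic hypergraph.

Regard each equation of a body as an edge between its two variables with nonzero coefficients. An inconsistent body has a simple cycle with an odd number of edges of the third kind. Suppose that every $y$-variable on the cycle had two neighbors of the same sort. Giving it that sort would produce a two-coloring of the cycle that changes exactly at the edges of the third kind, which is impossible.

So the cycle has consecutive variables $x_0,y_0,z_0$ of sorts $x,y,z$. The rest of the cycle connects $x_0$ to $z_0$ and avoids $y_0$. The hyperedges $\{x_0,y_0\}$ and $\{y_0,z_0\}$ then violate γ-acyclicity.

*Case $t=3$.* Take $x+y=0$, $y+z=0$ and $x+z=1$ with binary scopes, and $0=0$ with scope $\{x,y,z\}$. These scopes form an α-acyclic hypergraph. In a β-acyclic body the binary hyperedges form a forest, so the body is consistent.

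*Case $t=3+w$ with $w\ge1$.* The sorts are the edges of the complete graph on $2w+1$ vertices. For each vertex $u$, take the equation $\sum_{e\ni u}f_e=b_u$, where exactly one $b_u$ is 1. These equations sum to $0=1$, and for $w=1$ each has two unknowns. Dividing the atoms into two sets of sizes $w$ and $w+1$ gives a decomposition with two bags and width at most $w+1$.

Now consider a well-sorted body with a rooted decomposition of width at most $w$. The non-Boolean sorts in any one atom are edges through a common vertex. So for each node $v$ there is a set $X_v$ of at most $w$ vertices that meets the sort of every non-Boolean variable in its bag.

We construct assignments $\varphi_v$ to the edges of the complete graph such that $\varphi_v$ satisfies the equations of the vertices in $X_v$. Start above the root with the empty set and the zero assignment. To pass from $v$ to a child $v'$, choose a vertex $z\notin X_v\cup X_{v'}$. For each $u\in X_{v'}\setminus X_v$ whose equation fails, flip the edge $uz$. This repairs the equation of $u$, affects no other equation in $X_{v'}$, and changes no edge that meets $X_v$.

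Give a variable of sort $e$ in the bag of $v$ the value $\varphi_v(e)$. Adjacent bags agree, so this is well defined. An $r_u$-atom lies in the bag of some $v$, and then all $2w$ edges at $u$ meet $X_v$. This forces $u\in X_v$, since otherwise at most $w$ of them would. Hence its equation holds. □

The construction also shows that no algorithm can classify the databases for every natural class of shapes. The *solution group* of a binary linear system has a generator $x_e$ for each unknown and a central generator $J$, all of square 1. For each equation $u$, the generators occurring in it commute and have product $J^{b_u}$.

An *odd picture* is a plane multigraph whose vertices are labeled by equations and whose edges are labeled by unknowns, subject to two conditions. The edges at a vertex carry each unknown of its equation exactly once, and the right-hand sides at all vertices sum to 1.

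**Theorem 13 (Slofstra [22], Theorem 2.2, Corollary 3.3 and Section 7)** *A binary linear system has an odd picture iff $J=1$ in its solution group. This property is undecidable.*

**Theorem 14** *Under the cryptographic assumption, it is undecidable whether $\mathsf{Planar}[B]$ is predictable for a given database $B$.*

**PROOF.** Regard a binary linear system as a system $\Sigma$ whose scopes are the supports of its equations. We may assume that these supports are nonempty and distinct, since otherwise an equation is redundant or $J=1$ is immediate.

Suppose that there is an odd picture. One of its connected components is odd. Placing a variable on each edge of that component gives a connected planar body whose equations sum to $0=1$. Lemma 11 applies.

Conversely, suppose that some well-sorted planar body is inconsistent. Keep a set of atoms whose equations sum to $0=1$. Every variable occurs in an even number of them. In a plane drawing, replace each variable by arcs joining consecutive pairs of its incident edges. The result is an odd picture. So if there is no odd picture, Lemma 10 applies.

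Thus $\mathsf{Planar}[B_\Sigma]$ is predictable iff $J\ne1$. □

## 5 Statistical-Query Hardness of Acyclic Conjunctive Queries

In this section, $B$ is arbitrary and $L$ is one of $\mathsf{Berge}$, $\mathsf{Gamma}$, $\mathsf{Beta}$ and $\mathsf{Alpha}$. We show that a failure of decomposability yields either disjunction or modular counting. The use of idempotents follows the theory of programs over monoids (see [15]).

A *segment* is a pinned body $P$ with a left and a right interface. Each interface is a tuple of $r$ distinct variables, and the two may overlap. The segment defines a binary relation on $D^r$. The *chain* $P^m$ consists of $m$ copies of $P$, with the right interface of each identified with the left interface of the next. Chaining composes the relations, and we write composition from left to right.

If a relation $\rho$ on a finite set satisfies $\rho\rho=\rho$, then

$$(u,v)\in\rho\ \Longrightarrow\ (u,a),(a,a),(a,v)\in\rho\ \text{ for some }a. \tag{2}$$

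Indeed, a sufficiently long $\rho$-path from $u$ to $v$ repeats an element.

**Lemma 15** *There is a number $k_0$, computable from $B$, with the following property. If $L$ is not $k_0$-decomposable over $B$, then there is a segment $P$ with $P^m\in L$ for all $m\ge1$ such that its relation $\rho$, and its relation $\rho'$ without pins, satisfy*

$$\rho\rho=\rho,\qquad (a,a),(b,b)\in\rho,\qquad (a,b)\in\rho\rho'\rho\setminus\rho$$

*for some $a,b$.*

**PROOF.** Take a body in $L$ with a minimal unsatisfiable set of more than $k_0\ge2$ pins. The pins are on distinct variables, each occurring in an atom. Choose a rooted join tree with one atom at each node. By repeating atoms, we may assume that every node has at most two children. Assign each pin to a node containing its variable. Each node receives at most $j$ pins.

For a node $v$, let $\Phi_v$ be the body of its subtree, with the variables of the atom at $v$ as interface. If $v'$ is a proper descendant of $v$, let $P_{v,v'}$ be the segment consisting of the atoms and pins in the subtree of $v$ but not in that of $v'$, together with the atom at $v'$. Its interfaces are those of $\Phi_v$ and $\Phi_{v'}$.

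Call two bodies with interfaces of equal length *equivalent* if attaching any third body along the interface yields either two members of $L$ or two nonmembers. Membership in $L$ is a monadic second-order property of the incidence structure. By Courcelle's recognizability theorem [11], the number of equivalence classes for interfaces of length at most $j$ is finite and computably bounded.

Descend from the root, always into the subtree with more pins. At each step, the number $K$ of pins falls to no less than $(K-j)/2$. So the path contains as many nodes with distinct pin counts as we wish, provided that $k_0$ is large enough. By the pigeonhole principle and Ramsey's theorem, we can choose four of them, $v_0,v_1,v_2,v_3$ in descending order, such that the bodies $\Phi_{v_i}$ are equivalent and all six segments between them define the same relation $\rho$. In particular $\rho\rho=\rho$. Put $P=P_{v_1,v_2}$.

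If $L=\mathsf{Alpha}$, then $P^m\in L$ because the join trees of the copies can be linked. The other three classes are closed under deleting atoms. For them, attaching $P$ to $\Phi_{v_2}$ gives $\Phi_{v_1}$, so by induction attaching $P^m$ gives a body equivalent to $\Phi_{v_2}\in L$. Hence $P^m\in L$.

Let $U$ be the set of interface values at $v_0$ allowed by the atoms and pins outside its subtree. Let $V$ be the set allowed at $v_3$ by its own subtree. Unsatisfiability says that $\rho$ misses $U\times V$. Since $P$ contains a pin, minimality says that $\rho\rho'\rho$ meets $U\times V$.

Apply (2) to the two outer factors. We obtain $u\in U$, $v\in V$ and $a,b$ such that $(u,a),(a,a),(b,b),(b,v)\in\rho$ and $(a,b)\in\rho\rho'\rho$. Finally $(a,b)\notin\rho$, because $(u,v)\notin\rho$. □

A *switched body* may have pins of the form "$x=c_0$ if $z_i=0$, and $x=c_1$ if $z_i=1$". It *computes* the Boolean function of $z$ that says whether it is satisfiable. Its size counts both atoms and pins.

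**Lemma 16** *If $L$ is not $k_0$-decomposable over $B$, then one of the following holds.*

1. *For every $m$, a switched body in $L$ of size $O(m)$ computes $z_1\vee\cdots\vee z_m$.*
2. *There is $d\ge2$ such that, for every $m$, a switched body in $L$ of size $O(m)$ computes whether $d$ divides $z_1+\cdots+z_m$.*

**PROOF.** Take $P$ and $\rho$ from Lemma 15. Let $Q=\{a:(a,a)\in\rho\}$, and let $\preceq$ be the restriction of $\rho$ to $Q$. This is a preorder.

Delete the pins of the middle copy in $P^3$ one at a time. The relation of the chain, restricted to $Q$, is initially $\preceq$ and eventually becomes larger. Let $\ell=o$ be the pin whose deletion first enlarges it, and let $T$ be the chain just after this deletion. For $c\in D$, let $T_c$ be the relation on $Q$ defined by $T$ with the pin $\ell=c$. Then

$$T_o={\preceq},\qquad {\preceq}\,T_c\,{\preceq}=T_c.$$

Call $c$ *moving* if $T_c\not\subseteq{\preceq}$. By construction, a moving constant exists. By (2), chaining copies of $T$ composes their relations on $Q$.

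Fix $\omega\ge1$ such that $\sigma^\omega$ is idempotent for every relation $\sigma$ on $Q$. Assume that statement 1 fails. We derive two consequences.

**(a)** Suppose that a body in $L$ with one switch, glued to $T$ at $\ell$, makes the relation of $T$ equal to $\preceq$ when the switch is off and to $\sigma$ when it is on. Then $\sigma^\omega\subseteq{\preceq}$.

To see this, chain $\omega$ copies for each of $m$ switches. The relation is $\preceq$ if all switches are off, and $\sigma^\omega$ otherwise. Pinning the ends to a pair in $\sigma^\omega\setminus{\preceq}$ would compute disjunction. In particular, a single switched pin on $\ell$ shows that $T_c^\omega\subseteq{\preceq}$ for every $c$.

**(b)** Suppose that a body in $L$ with one switch defines a set $\Lambda_0$ when it is off and a set $\Lambda_1$ when it is on, and that both sets contain $o$. If $\Lambda_1$ contains a moving constant, then so does $\Lambda_0$.

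Otherwise (a) applies with $\sigma=\bigcup_{c\in\Lambda_1}T_c$. This relation is reflexive, so $\sigma\subseteq\sigma^\omega\subseteq{\preceq}$, a contradiction.

We now apply (b) twice to $|Q|$ copies of $T$ glued at $\ell$.

*Some moving constant has a total relation.* Let $c$ be moving, and let $a$ have a $T_c$-successor. When the switch is on, pin all left interfaces to $a$. When it is off, pin them to the distinct elements of $Q$. Leave the right interfaces free; by (2), their values may be taken in $Q$. Then $c\in\Lambda_1$, and $\Lambda_0$ consists of the constants $c'$ for which every element of $Q$ has a $T_{c'}$-successor. By (b), one of these is moving.

*No moving constant has a loop.* Suppose that $c$ is moving and $(a,a)\in T_c$. Repeat the construction, now pinning both interfaces of each copy to the same element. By (b), there is a moving $c'$ for which $T_{c'}$ is reflexive. But then $T_{c'}\subseteq T_{c'}^\omega\subseteq{\preceq}$, a contradiction.

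Choose a moving $c$ such that $\sigma=T_c$ is total, and let $a$ be maximal for $\preceq$. The relation $\sigma^\omega$ is total and contained in $\preceq$. By maximality, it relates $a$ to some $b\preceq a$, and hence $(a,a)\in\sigma^\omega$. On the other hand, $\sigma^{\omega+1}\subseteq\sigma\,{\preceq}=\sigma$ has no loop.

The set

$$\{i\in\mathbb Z_\omega:(a,a)\in\sigma^{\omega+i}\}$$

therefore contains 0 and omits 1. It is closed under addition, so it equals $d\mathbb Z_\omega$ for some divisor $d\ge2$ of $\omega$. Chain $\omega$ copies of $T$ pinned to $c$ and $m$ copies switched between $o$ and $c$, and pin both ends to $a$. This proves statement 2. □

**Theorem 17** *Let $L$ be one of the four acyclic classes, and let $B$ be a finite database. If $L$ is decomposable over $B$, then $L[B]$ is SQ-predictable. Otherwise $L[B]$ expresses sums modulo some prime and is not SQ-predictable. It is decidable which case holds.*

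**PROOF.** The first assertion is Lemma 8. Suppose that $L$ is not $k_0$-decomposable, and apply Lemma 16.

In case 1, take $p=2$. The function $f_S$ has a CNF with at most $N$ clauses of length $\lfloor\log_2N\rfloor$. A disjoint union of switched bodies computes it, with literals as switches.

In case 2, take a prime $p$ dividing $d$. Use $d/p$ switches equal to $[x_i\ge v]$ for each $i\in S$ and each $1\le v<p$. Their sum is divisible by $d$ iff $f_S(x)=1$.

In both cases the body has size at most $M=O(N\log N)$, and each pin has the form $y=h(x_i)$ for some $h:\mathbb F_p\to D$. Let the instance mapping list every value $h(x_i)$, for all $h$ and $i$, exactly $M$ times. It does not depend on $S$. Give each pin its own matching head position, put its variable there, and fill the remaining positions with fresh variables. Thus $L[B]$ expresses sums modulo $p$, and Lemma 9 applies.

It follows that $L$ is decomposable iff it is $k_0$-decomposable. The existence of a pinned body violating the latter is a monadic second-order satisfiability question on structures of bounded treewidth. Such questions are decidable [11]. □

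## 6 Collapse beyond α-Acyclicity

Let $B^\circ$ be $B$ together with a unary predicate for every nonempty set defined at a variable by a cactus body without pins. There are finitely many such sets. A Berge-acyclic body over $B^\circ$ becomes a cactus body over $B$, larger by at most a constant factor, when the new predicates are replaced by their definitions.

**Theorem 18** *If $\mathsf{Berge}$ is $k$-decomposable over $B^\circ$, then $\mathsf{CQ}$ is $k$-decomposable over $B$. Consequently, $B$ has a near-unanimity polymorphism of arity $k+1$ iff $\mathsf{Cactus}$ is $k$-decomposable over $B$.*

**PROOF.** The second assertion follows from the first and Theorem 4. For the first, let $I$ be a pinned body over $B$ that is satisfiable with any $k$ or fewer of its pins. We construct a solution that satisfies all of them.

*Step 1: domains defined by cacti.* A *body over $I$* has its variables labeled by variables of $I$, in such a way that the labeling sends each atom to an atom of $I$ and is injective on its variables. A variable labeled $x$ is a *copy* of $x$. A *tree over $I$* is a body over $I$ in which the incidence graph between atoms and variables is a tree. A single variable is allowed.

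Let $A_x$ be the intersection of all sets defined at a copy of $x$ by cactus bodies over $I$ without pins. This is an intersection of finitely many distinct sets, so by gluing it is defined by one such body. Every solution of the body of $I$ lifts to every body over $I$, and therefore gives $x$ a value in $A_x$. In particular, $A_x$ is nonempty and is a predicate of $B^\circ$.

From now on, every copy $u$ of a variable $y$ in a tree over $I$ also carries the atom $A_y(u)$. These trees are Berge-acyclic bodies over $B^\circ$, and they have the following property.

**(A)** If $u,u'$ are copies of $x$, possibly equal, in a tree over $I$ without pins, then for every $a\in A_x$ there is a solution with $u=u'=a$.

Indeed, identify $u$ with $u'$ and replace the atoms $A_y$ by their definitions. The result is a cactus body over $I$, so the set it defines at $u$ contains $A_x$.

*Step 2: reductions.* A subset of $A_x$ is *definable* if some pinned tree over $I$ defines it at a copy of $x$. To *restrict* a variable to a definable set is to glue such a tree to it.

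A *reduction* is a family $C=(C_x)$ of nonempty definable sets with the following property. If every variable of a tree over $I$ without pins is restricted to its set in $C$, then the set defined at each copy of $x$ is exactly $C_x$. We call a tree restricted in this way a *$C$-tree*. When speaking of its variables, we exclude the auxiliary variables inside the restrictions.

We first find a reduction that respects the pins of $I$. Consider the trees over $I$ whose pins are all copies of pins of $I$. Any $k$ pins of such a tree come from at most $k$ pins of $I$, so they are satisfied by a lifted solution. By the hypothesis on $B^\circ$, the whole tree is satisfiable.

For each $x$, intersect the sets that these trees define at copies of $x$. By gluing, the intersection is defined by one such tree and is nonempty. Restricting variables to these intersections again produces a tree of the same kind, so the intersections form a reduction. If $x=c$ is a pin of $I$, the set at $x$ is $\{c\}$.

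Let $C$ be a minimal reduction contained in this one. If all its sets are singletons, then the trees with one atom show that they form a solution of $I$. We suppose otherwise and find a smaller reduction.

*Step 3: a terminal class.* Consider the pairs $(x,Z)$ with $Z$ definable and $\emptyset\ne Z\subsetneq C_x$. Such pairs exist, because singletons are definable.

Write $(x,Z)\to(y,Z')$ if some $C$-tree has a root that is a copy of $y$ and a set of *marked* copies of $x$, such that restricting the marks to $Z$ defines $Z'$ at the root. This relation is reflexive, and gluing trees at the marks shows that it is transitive.

Let $\mathcal D$ be a strongly connected class from which no arrow leaves. We call $Z$ a *member at $x$* if $(x,Z)\in\mathcal D$. Every member can be produced from any one fixed member. Substituting the corresponding trees gives:

**(B)** If some variables of a $C$-tree are restricted to members, then the set defined at a copy of $y$ is empty, equal to $C_y$, or a member at $y$.

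*Step 4: any two members at the same variable intersect.* Suppose that $Z$ and $Z'$ are disjoint members at $x$. List all members at $x$ as $Z_1,\ldots,Z_r$, with $Z_r=Z$, and put $Z_0=Z$. Let $F_h$ be a $C$-tree witnessing $(x,Z_{h-1})\to(x,Z_h)$. It has at least one mark, since $Z_h\ne C_x$.

Build a tree from *pieces* arranged in $(k+1)r$ levels. The pieces at level $t$ are copies of $F_h$, where $h\equiv t\pmod r$. The top level has one piece, and the root of a fresh piece of level $t$ is glued to every mark of level $t+1$. Restrict the top root to $Z'$.

If all marks of level 1 are restricted to $Z$, then a piece of level $ir$, together with everything below it, defines $Z$ at its root. The whole tree is then unsatisfiable. Keep a minimal set of these bottom restrictions that makes it unsatisfiable, and call the resulting pinned tree $\Psi$. At least one bottom restriction remains, because $C$ is a reduction.

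Fix a mark $v_0$ that is still restricted. Let $P_1,\ldots,P_{(k+1)r}$ be the pieces from $v_0$ up to the top, and let $v_i$ be the root of $P_{ir}$. Let $\Psi_0$ be the restriction of $v_0$ to $Z$. For $i\ge1$, let $\Psi_i$ consist of $P_{ir}$ and all pieces and bottom restrictions below it. Each $\Psi_i$ meets the rest of $\Psi$ only in $v_i$, and allows every value in $Z$ there. Call $\Psi_i\setminus\Psi_{i-1}$ the *$i$-th round*.

We claim that deleting all pins of any one round $i$ makes $\Psi$ satisfiable. Let $W$ be the set defined at $v_i$ by $\Psi\setminus\Psi_i$. It is nonempty by the minimality of the bottom restrictions. It is disjoint from $Z$ because $\Psi$ is unsatisfiable. By (B), it is therefore a member, say $W=Z_h$. Choose $b\in W$, and let $u$ be the root of $P_{(i-1)r+h}$.

- By the choice of $F_h,\ldots,F_1$, the pieces $P_{(i-1)r+h},\ldots,P_{(i-1)r+1}$ have a solution with $u=b$ and with $v_{i-1}$ equal to some $a\in Z$.
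- By (A), the pieces $P_{(i-1)r+h+1},\ldots,P_{ir}$, without their pins, have a solution with $u=v_i=b$.
- The rest of the round consists of trees hanging from single assigned variables. Without pins, they can be satisfied by (A).

Finally, $a$ extends over $\Psi_{i-1}$, and $b$ extends over $\Psi\setminus\Psi_i$. This proves the claim.

Any $k$ pins of $\Psi$ miss one of the $k+1$ rounds, so they can be satisfied together. By the hypothesis on $B^\circ$, the tree $\Psi$ is satisfiable. This is a contradiction.

*Step 5: a smaller reduction.* By Step 4 and (B), the members at $x$ are closed under intersection. Let $M_x$ be the smallest one, or $C_x$ if there is none.

Start from any $C$-tree and restrict its variables to $M$ one at a time. As long as the tree is satisfiable, (B) shows that the set defined at a copy of $y$ contains $M_y$. So the next restriction leaves it satisfiable. At the end, each copy of $y$ takes exactly the values in $M_y$. Hence $M$ is a reduction. It is strictly smaller than $C$ because $\mathcal D$ is nonempty, contrary to the choice of $C$. □

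**Theorem 19** *Let $B$ be a finite database, and let $L$ be any class of conjunctive queries containing $\mathsf{Cactus}$. The following are equivalent.*

1. *$L[B]$ is SQ-predictable.*
2. *$\mathsf{CQ}[B]$ is SQ-predictable.*
3. *$B$ has a near-unanimity polymorphism.*

*If they fail, then $\mathsf{Cactus}[B]$ expresses sums modulo some prime.*

**PROOF.** Statement 3 implies statement 2 by Theorem 4 and Lemma 8, and statement 2 implies statement 1.

Suppose that statement 3 fails. By Theorems 4 and 18, $\mathsf{Berge}$ is not decomposable over $B^\circ$. By Theorem 17, $\mathsf{Berge}[B^\circ]$ expresses sums modulo some prime. Replacing the new predicates by their definitions shows that $\mathsf{Cactus}[B]$ does too. By Lemma 9, statement 1 fails. □

The theorem applies to $\mathsf{GHW}_w$ for every $w\ge2$. It also applies to $\mathsf{Planar}$, so SQ-predictability of planar queries is decidable, in contrast with Theorem 14.

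**Corollary 20** *The SQ-thresholds of finite databases are exactly $0,1,2,3,4,\infty$. Under the cryptographic assumption, their thresholds are exactly the nonnegative integers and $\infty$, with or without membership queries.*

**PROOF.** Theorem 12 supplies the finite values. The database $\{eq(0,0),eq(1,1)\}$ is preserved by the majority operation and supplies $\infty$. Since $\mathsf{Cactus}\subseteq L_5$, Theorem 19 excludes every finite SQ-threshold greater than 4. □

## 7 Conclusion

We have determined where learnability can stop along the scale of acyclicity when the database is fixed. Under the cryptographic assumption, every degree and every width is the exact limit of polynomial-time prediction over some database, and membership queries do not move the limit on these databases. For statistical queries, each of Fagin's four degrees is such a limit, but no width greater than one is. Hence, over a database for which bounding the width by some $w\ge2$ is what makes prediction possible, no efficient predictor can work with statistical queries alone.

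For statistical queries, Theorems 17 and 19 classify all finite databases at every level. For ordinary prediction, we have determined the possible thresholds, but we have not characterized the databases that attain each of them. It remains open whether that classification is decidable for a fixed width. Theorem 14 shows, under the cryptographic assumption, that it is undecidable for planar queries.

## References

[1] D. Angluin, Queries and concept learning, *Mach. Learn.* **2** (1988) 319–342.

[2] D. Angluin, M. Kharitonov, When won't membership queries help?, *J. Comput. System Sci.* **50** (1995) 336–355.

[3] K. A. Baker, A. F. Pixley, Polynomial interpolation and the Chinese remainder theorem for algebraic systems, *Math. Z.* **143** (1975) 165–174.

[4] L. Barto, Finitely related algebras in congruence distributive varieties have near unanimity terms, *Canad. J. Math.* **65** (2013) 3–21.

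[5] L. Barto, M. Kozik, Constraint satisfaction problems solvable by local consistency methods, *J. ACM* **61**(1) (2014), Article 3.

[6] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich, Weakly learning DNF and characterizing statistical query learning using Fourier analysis, in: *Proc. 26th STOC* (ACM, 1994) 253–262.

[7] J.-Y. Cai, M. Fürer, N. Immerman, An optimal lower bound on the number of variables for graph identification, *Combinatorica* **12** (1992) 389–410.

[8] H. Chen, V. Dalmau, Beyond hypertree width: Decomposition methods without decompositions, in: *Proc. CP 2005* (Springer, 2005) 167–181.

[9] H. Chen, M. Valeriote, Learnability of solutions to conjunctive queries, *J. Mach. Learn. Res.* **20**(67) (2019) 1–28.

[10] W. W. Cohen, Pac-learning non-recursive Prolog clauses, *Artif. Intell.* **79** (1995) 1–38.

[11] B. Courcelle, The monadic second-order logic of graphs I: Recognizable sets of finite graphs, *Inform. Comput.* **85** (1990) 12–75.

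[12] V. Dalmau, P. Jeavons, Learnability of quantified formulas, *Theor. Comput. Sci.* **306** (2003) 485–511.

[13] S. Džeroski, S. Muggleton, S. Russell, PAC-learnability of determinate logic programs, in: *Proc. 5th COLT* (ACM, 1992) 128–135.

[14] R. Fagin, Degrees of acyclicity for hypergraphs and relational database schemes, *J. ACM* **30** (1983) 514–550.

[15] R. Gavaldà, D. Thérien, An algebraic perspective on Boolean function learning, in: *Proc. 20th ALT* (Springer, 2009).

[16] G. Gottlob, N. Leone, F. Scarcello, Hypertree decompositions and tractable queries, *J. Comput. System Sci.* **64** (2002) 579–627.

[17] D. Helmbold, R. Sloan, M. K. Warmuth, Learning integer lattices, *SIAM J. Comput.* **21** (1992) 240–266.

[18] K. Hirata, Prediction-hardness of acyclic conjunctive queries, *Theor. Comput. Sci.* **348** (2005) 84–94.

[19] P. Idziak, P. Marković, R. McKenzie, M. Valeriote, R. Willard, Tractability and learnability arising from algebras with few subpowers, *SIAM J. Comput.* **39** (2010) 3023–3037.

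[20] M. Kearns, Efficient noise-tolerant learning from statistical queries, *J. ACM* **45** (1998) 983–1006.

[21] M. Kozik, Weak consistency notions for all the CSPs of bounded width, in: *Proc. 31st LICS* (ACM, 2016); arXiv:1605.00565.

[22] W. Slofstra, Tsirelson's problem and an embedding theorem for groups arising from non-local games, *J. Amer. Math. Soc.* **33** (2020) 1–56; numbering as in arXiv:1606.03140.

[23] B. Szörényi, Characterizing statistical query learning: Simplified notions and proofs, in: *Proc. 20th ALT* (Springer, 2009).

[24] B. ten Cate, Fitting and learning basis-restricted propositional formulas, arXiv:2609.08961 (2026).

[25] B. ten Cate, M. Funk, J. C. Jung, C. Lutz, On the non-efficient PAC learnability of conjunctive queries, *Inform. Process. Lett.* **183** (2024); arXiv:2208.10255.

[26] G. S. Tseitin, On the complexity of derivation in propositional calculus, in: *Studies in Constructive Mathematics and Mathematical Logic, Part II* (1968) 115–125.

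[27] D. Zhuk, The existence of a near-unanimity function is decidable, *Algebra Universalis* **71** (2014) 31–54.
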